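\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\Res}{\mathcal R}
\newcommand{\EH}{\mathcal E_{\mathrm H}}
\newcommand{\Er}{\mathcal E_{\mathrm{rate}}}
\newcommand{\Coin}{\mathrm{Coin}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}

\title{High-Accuracy Sampling for Flow Matching on Count Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count-FM transports one count distribution to another through a learned
birth-death process. Its error bound assumes bounded, Lipschitz rates and calls for
a number of steps quadratic in the source--target displacement and linear in the
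inverse accuracy. Even exact simulation pays for every jump. We give a new sampler
for the same trained network that uses $\widetilde O(\Res+\sqrt d)$ evaluations in
dimension $d$, where $\Res$ measures the residual of the rate regression problem.
The displacement and the accuracy otherwise enter only through logarithms, and the
learned rates need only be measurable. For counts of size $N$, where a path may have
$dN$ jumps, the cost is $\widetilde O(d\sqrt N)$ with a Poisson source or a quadratic
optimal-transport coupling. It is $\widetilde O(d)$ for every coupling if the network
is conditioned on the source. The linear dependence on $\Res$ is optimal for
transport, already in two dimensions with exact rates. For generation alone,
$\widetilde\Omega(\sqrt{\Res})$ evaluations can be necessary in polylogarithmic
dimension.
\end{abstract}

\section{Introduction}

Gene-expression profiles and binned spike trains are vectors of counts, and two
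profiles can differ by many thousands of units. Count-FM, introduced by Wei and
Pearson \cite{WP}, connects a source $p_0$ to a target $p_1$ on $\mathbb N_0^d$ by
unit births and deaths. It allows any coupling $\pi$ of the endpoints and needs only
$2d$ network outputs. Unit jumps, however, make the paths long. Write
$D=\|X_1-X_0\|_1$ for the displacement and $\tau=1-\varepsilon_t$ for the stopping
time. The main theoretical result of \cite[Appendix A.4]{WP} is that its $K$-step
sampler satisfies
\begin{equation}\label{eq:old}
\TV(p_1,\widehat p_\tau^\theta)\le
\varepsilon_t\E D+\sqrt{\Er/2}+\frac{\tau^2}{2K}(A^2+L_t+AL_x).
\end{equation}
Here $\Er$ is the integrated excess training loss, $A$ bounds the total learned rate,
and $L_t,L_x$ are Lipschitz constants of the network. The exact total rate has mean
$\E D$, so an accurate network has $A\gtrsim\E D$. Making the last term smaller than
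$\eta$ therefore takes at least of order $(\E D)^2/\eta$ steps.

Several approaches address this cost. Uniformization \cite{CY} removes the
discretization error, but uses about $A$ evaluations. For discrete flow matching
with an arbitrary coupling and nearest-neighbor bridges on $\mathbb Z_N^d$, Pham et
al.\ \cite{PCRD} obtain $\widetilde O(d^2N^2/\eta^2)$ steps without regularity
assumptions; see also \cite{Wan}. Count Flow Map \cite{Wei} trains finite-time
kernels, and its bound involves their consistency error. Count models based on
thinning \cite{SBP,Soatto} have a fixed noising process, which count-FM with a
general coupling lacks. For Gaussian diffusions, rejection sampling gives
polylogarithmic dependence on the accuracy \cite{CCDR}. The closest works in
technique are \cite{BJL,CCCLWZ}, which combine rejection with unbiased parametrix
expansions \cite{BK,HTT}. The corrector in \cite{CCCLWZ} needs only a bounded drift
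difference. These results concern Brownian noise. In a count flow, one jump can
change a rate by a large factor or set it to zero.

We show that the cost of sampling count-FM is governed by how well the current state
predicts the conditional rates. To our knowledge, this gives the first guarantees
for the count-FM rate network that are sublinear in the displacement. The paper makes
three contributions:
\begin{itemize}
\item We replace the last term of \eqref{eq:old} by $\eta$, using
$\widetilde O(\Res+\sqrt d)$ evaluations and no boundedness or Lipschitz assumption
(Theorem~\ref{thm:main}). The bound holds for the joint law of source and output.
\item We bound $\Res$ for common sources and couplings (Table~\ref{tab}). This gives
a provable gain from optimal transport (OT), and an exponential gain in the count
size from conditioning on the source.
\item We prove lower bounds for all samplers. The bound for transport matches the
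dependence on $\Res$ up to logarithms (Theorem~\ref{thm:transport}). The bound for
generation excludes a cost polynomial in $d$ and $\log\E D$ for general couplings
(Theorem~\ref{thm:generation}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{\textbf{Network evaluations for counts of size $N$ and displacement of
order $dN$.} The notation $\widetilde O$ hides powers of logarithms, including
$\log(1/\eta)$. Precise hypotheses are in Sections~\ref{sec:coupling}
and~\ref{sec:cond}.}\label{tab}
\begin{tabular}{lll}
\toprule
Sampler & Setting & Evaluations\\
\midrule
Local jumps \cite{WP} & bounded Lipschitz rates & $(A^2+L_t+AL_x)/\eta\gtrsim d^2N^2/\eta$\\
Uniformization \cite{CY} & bounded rates & $A\gtrsim dN$\\
\midrule
This paper & any coupling & $\widetilde O(dN)$\\
 & OT for the cost of \cite{WP} & $\widetilde O(dN^{3/4})$\\
 & OT for the quadratic cost & $\widetilde O(d\sqrt N)$\\
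 & Poisson source, any coupling & $\widetilde O(d\sqrt N)$\\
 & source with $O(1)$ counts, any coupling & $\widetilde O(d)$\\
 & source as covariate, any coupling & $\widetilde O(d)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Method}

We recall the model and define the residual, then give the sampler and its
guarantee, and then apply the guarantee to specific couplings and to conditional
networks. Appendix~\ref{app:A} contains the proofs. Throughout, $C$ and $c$ are
positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and roots and squares
of vectors act entrywise.

\subsection{Count bridge and regression residual}

Index births and deaths by $a\in\{\pm1,\dots,\pm d\}$, with $e_{-i}=-e_i$. Draw
$(X_0,X_1)\sim\pi$ and put $D_a=\langle X_1-X_0,e_a\rangle_+$. The signed binomial
bridge $(X_t)$ of \cite{WP} makes $D_a$ jumps in direction $e_a$, at independent
uniform times in $[0,1]$. Let $p_t$ be the law of $X_t$. The conditional and marginal
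rates are
\[
v_{t,a}=\frac{\langle X_1-X_t,e_a\rangle_+}{1-t},\qquad
\nu(x,t)=\E[v_t\mid X_t=x],
\]
with $\nu=0$ outside the support of $p_t$.

Assume $\E D<\infty$, and let $(Y_t)$ be the Markov process with rates $\nu$ and
$Y_0\sim p_0$. The path $p_t$ solves its forward equation \cite{GM,WP}. The minimal
solution is thus dominated by $p_t$ and makes at most $\E D$ expected jumps. Hence
$Y$ does not explode and $Y_t\sim p_t$. Both $X$ and $Y$ have expected flux
$p_t(x)\nu_a(x,t)$ from $x$ to $x+e_a$, and both make $h\E D$ expected jumps in any
interval of length $h$. We call the law $\pi^\star$ of $(Y_0,Y_1)$ the
\emph{count-FM transport}. Its second marginal is $p_1$.

A trained network is any measurable nonnegative function
$\nu_\theta=(\lambda_\theta,\mu_\theta)$. One evaluation returns the vector
$\nu_\theta(x,t)$. Since
$(\sqrt u-\sqrt v)^2\le D_{\mathrm{GKL}}(u,v):=u\log(u/v)-u+v$, we have
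\begin{align*}
\EH&:=\int_0^\tau\E\big\|\sqrt{\nu(X_t,t)}-\sqrt{\nu_\theta(X_t,t)}\big\|^2dt\\
&\le\int_0^\tau\E\sum_aD_{\mathrm{GKL}}\big(\nu_a(X_t,t),\nu_{\theta,a}(X_t,t)\big)\,dt=:\Er .
\end{align*}
It is shown in \cite{WP} that
$\Er=\tau[\mathcal L_{\mathrm{train}}(\theta)-\mathcal L^*_{\mathrm{train}}]$.

Let $\|\xi\|_{\psi_1}=\inf\{s>0:\E e^{|\xi|/s}\le2\}$. This norm contracts under
conditional expectation, and $\P(|\xi|>u\|\xi\|_{\psi_1})\le2e^{-u}$. With
$w(t)=t(1-t)$, define the \emph{residual} of the coupling by
\[
\Res=\sup_{0<t<1}\Big\|\,w(t)\,\big\|\sqrt{v_t}-\sqrt{\nu(X_t,t)}\big\|^2\Big\|_{\psi_1}.
\]
It depends only on $\pi$. It is small when bridges that pass through the same state
have similar rates, however large those rates are. By Proposition~\ref{prop:R}, it is
finite if the source, the target, or the displacement has exponential tails.

\subsection{Sample generation}\label{sec:sampler}

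The sampler takes $\eta,\varepsilon_t\in(0,\frac12)$ and numbers $R,M$ such that
\begin{equation}\label{eq:inputs}
R\ge\max\{\Res,\sqrt d\},\qquad M\ge\max\{1,(\E D^2)^{1/2}\}.
\end{equation}
For a sufficiently large absolute constant $C_0$, set
\[
\Lambda=\Big\lceil C_0\log\frac{RM}{\eta\varepsilon_t}\Big\rceil,\qquad
\delta=\frac1{R\Lambda^{18}},\qquad G=\frac1{2\Lambda^2},\qquad
\rho(t)=4\Lambda^2\sqrt{\frac R{w(t)}} .
\]

\paragraph{Time grid.}
Draw $U$ uniformly from $[0,1]$. Define $t_k$ by
$\logit t_k=\logit\frac\eta{8M}+(k+U)\delta$ for $k\ge0$, where
$\logit t=\log\frac t{1-t}$, and cut the last interval at $\tau$. The state remains
at $X_0\sim p_0$ until time $t_0$.

\paragraph{Projected rates.}
Let $x$ be the state at time $t_k$, and let $c_k$ be the projection of
$\sqrt{\nu_\theta(x,t_k)}$ onto the ball of radius $e^{\Lambda/800}$ about the
origin. For $t\in(t_k,t_{k+1}]$, define $\sqrt{\widetilde\nu(y,t)}$ as the projection
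of $\sqrt{\nu_\theta(y,t)}$ onto the ball of radius $\rho(t_k)$ about $c_k$. Both
projections preserve nonnegativity. We let the state range over $\mathbb Z^d$, and
take its positive part before each evaluation and at the end.

\paragraph{Leaping.}
Split $\widetilde\nu=\nu^{\mathrm{lo}}+\nu^{\mathrm{hi}}$, where
$\nu^{\mathrm{lo}}=\min\{\widetilde\nu,(1+G)c_k^2\}$. Jumps of $\nu^{\mathrm{hi}}$
are rare, and we simulate them one at a time by thinning. Between them, we propose the
total number of jumps in each direction from the constant rates $c_k^2$. We accept or
reject these totals with the procedure of Appendix~\ref{app:leap}, which inspects
only polylogarithmically many intermediate states on average.
Appendix~\ref{app:sim} specifies the clocks.

\begin{theorem}\label{thm:main}
Let $\pi$ be any coupling satisfying \eqref{eq:inputs}, and let $\nu_\theta$ be any
network. The sampler uses
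\[
O\Big(R\log^{26}\frac{RM}{\eta\varepsilon_t}\Big)
\]
network evaluations in expectation. The law $\widehat p$ of its output and the joint
law $\widehat\pi$ of its source and output satisfy
\[
\TV(p_1,\widehat p)\le\TV(\pi^\star,\widehat\pi)\le
\underbrace{\varepsilon_t\E D}_{\text{endpoint truncation}}
+\underbrace{3\sqrt{\EH}}_{\text{rate estimation}}
+\underbrace{\eta}_{\text{simulation}} .
\]
\end{theorem}

The first term is the same as in \eqref{eq:old}. The second has a larger constant and
a weaker error measure, and it is not amplified by the dimension, the counts, or any
logarithm.

\subsection{Endpoint coupling}\label{sec:coupling}

Define the spread of a distribution $p$ by
$S(p)=\inf_{z\in\mathbb R^d}\big\|\|X-z\|_1\big\|_{\psi_1}$, where $X\sim p$.

\begin{proposition}\label{prop:R}
The residual satisfies the following bounds.
\begin{enumerate}
\item[(a)] For every coupling,
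$\Res\le\min\{2\|D\|_{\psi_1},\ 2S(p_1),\ C(d+S(p_0))\}$.
\item[(b)] If $\pi$ is optimal for the cost $\|x-y\|^2$ and $D\le M$ almost surely,
then $\Res\le C\sqrt{dM}$.
\item[(c)] Let $p_0,p_1$ be supported in $\{0,\dots,N\}^d$ and let
$0<\varepsilon_c\le1$. If $\pi$ is optimal for the symmetric Poisson cost
$\sum_i(x_i-y_i)\log\frac{x_i+\varepsilon_c}{y_i+\varepsilon_c}$ of \cite{WP}, then
$\Res\le CdN^{3/4}\sqrt{\log(1+N/\varepsilon_c)}$.
\end{enumerate}
\end{proposition}

A source with Poisson coordinates of means $m_i$ has
$S(p_0)\le C\sum_i(1+\sqrt{m_i})$. Part (a) then applies to every target with a
finite second moment and to every coupling, including independent and minibatch OT
couplings. Parts (b) and (c) allow both endpoints to be widely spread. They quantify,
for binomial bridges, the familiar observation that OT reduces the variance of
flow-matching targets \cite{Pooladian,Tong}.

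\subsection{Conditional generation}\label{sec:cond}

Count-FM accepts covariates, and one may use $X_0$ itself as a covariate. For
Brownian bridges, this choice is known to preserve the coupling \cite{ABM}. Here it
also removes all polynomial dependence on the counts.

\begin{corollary}\label{cor:cond}
Let $\E D^2\le M^2$ with $M\ge1$. Suppose the network takes $(X_0,x,t)$ as input, and
measure $\EH$ against $\E[v_t\mid X_0,X_t]$. Then
$O(d\log^{26}(dM/(\eta\varepsilon_t)))$ expected evaluations give
$\TV(\pi,\widehat\pi)\le\varepsilon_t\E D+3\sqrt{\EH}+\eta$.
\end{corollary}

\section{Lower bounds}

In this section a sampler is any randomized adaptive algorithm that evaluates the
network at points $(x,t)$ of its choice. It knows the source and the family of
possible couplings, and its other computations are free. Appendix~\ref{app:B}
contains the proofs.

\subsection{Transport}

\begin{theorem}\label{thm:transport}
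For every sufficiently large $N$, there is a family of couplings on $\mathbb N_0^2$
with a common source, $D\le N$, and $\Res\le CN$, such that the following holds. A
sampler that makes at most $cN$ expected evaluations of the exact rates on each
coupling has $\TV(\pi^\star,\widehat\pi)\ge\frac14$ on at least one of them.
\end{theorem}

Thus no sampler achieves the guarantee of Theorem~\ref{thm:main} with a smaller power
of $R$.

\subsection{Generation}

\begin{theorem}\label{thm:generation}
For every sufficiently large $N$, there is a family of couplings in dimension
$d=O(\log^3N)$, with a common source and with $\Res,(\E D^2)^{1/2}=O(N\log^4N)$,
together with networks satisfying $\Er\le1/N$ for every $\tau<1$, such that the
following holds. A sampler that makes at most $c\sqrt{N/\log N}$ expected evaluations
on each instance has $\TV(p_1,\widehat p)\ge\frac12$ on at least one of them.
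\end{theorem}

By Corollary~\ref{cor:cond}, the same couplings can be sampled with polylogarithmic
cost from an equally accurate source-conditioned network. The two parameterizations
are therefore exponentially separated.

\section{Discussion}

Long paths do not by themselves make count-FM expensive to sample. The cost arises
when bridges with different rates overlap, and the residual measures this overlap. A
concentrated source, an OT coupling, and a source covariate each reduce it.

The results have several limitations. First, they are complexity bounds. The
constants and the logarithmic exponent are large, the sampler needs upper bounds on
$\Res$ and $\E D^2$, and we report no experiments. Second, parts (b) and (c) of
Proposition~\ref{prop:R} concern population OT and do not cover its minibatch
approximation. For an independent coupling of two widely spread distributions, the
residual can be as large as the displacement. Third, the matching lower bound is for
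transport. For generation in polylogarithmic dimension, we only show that the optimal
exponent of $\Res$ lies in $[\frac12,1]$. We also do not show that the additive
$\sqrt d$ term is necessary.

\appendix

\section{Method details and derivations}\label{app:A}

After two standard inequalities, we construct the leaping procedure and show that the
exact rates stay close to their value at the last grid point. We then bound each
source of error, and finally bound the residual. We take $C_0$ so large that every
constant, and every fixed power of $\Lambda$ and of $RM/(\eta\varepsilon_t)$, that
occurs below is at most $e^{\Lambda/1000}$. Note that $d\le R^2$.

\subsection{Two standard inequalities}

For a binomial variable $Z$, the Chernoff bound for either tail at $z$ is
$\exp(-D_{\mathrm{GKL}}(z,\E Z))$. Hence
\begin{equation}\label{eq:bin}
\P\big((\sqrt Z-\sqrt{\E Z})^2>u\big)\le2e^{-u},\qquad
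\big\|(\sqrt Z-\sqrt{\E Z})^2\big\|_{\psi_1}\le3 .
\end{equation}
The next bound is due to Kabanov, Liptser, and Shiryaev \cite{KLS}. We include a
proof of the case we need.

\begin{lemma}\label{lem:H}
Let $P,P'$ be the laws of two nonexplosive jump processes on a finite time interval,
with the same initial law and predictable rates $\alpha_t,\alpha'_t$. Then
$\TV(P,P')^2\le2\E_P\int\|\sqrt{\alpha_t}-\sqrt{\alpha_t'}\|^2dt$.
\end{lemma}

\begin{proof}
Let $L_t$ be the likelihood ratio of $P'$ to $P$ along $P$-paths. A jump of type $a$
multiplies it by $\alpha'_a/\alpha_a$, and between jumps
$\dot L=L\sum_a(\alpha_a-\alpha_a')$. It is absorbed at zero. While $L>0$, the bounded
process $L/(1+L)$ has $P$-drift
\[
-\sum_a\frac{L^2(\alpha_a-\alpha_a')^2}{(1+L)^2(\alpha_a+L\alpha'_a)}
\ge-\|\sqrt\alpha-\sqrt{\alpha'}\|^2,
\]
because $(\sqrt{\alpha_a}+\sqrt{\alpha'_a})^2\le(\alpha_a+L\alpha_a')(1+1/L)$. If
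$p,p'$ are densities of $P,P'$, then at the final time Cauchy--Schwarz gives
\[
\frac12-\E_P\frac L{1+L}=\frac14\int\frac{(p-p')^2}{p+p'}\ge\frac12\TV(P,P')^2.
\qedhere
\]
\end{proof}

\subsection{Derivation of the leaping procedure}\label{app:leap}

Rejection sampling of a whole leap appears in \cite{ER}, and the use of a randomized
Duhamel expansion for the acceptance step follows \cite{BJL,CCCLWZ}. The additional
difficulty here is that a proposed jump may be forbidden, so individual terms of the
expansion need not be small. We locate such terms by randomized bisection.

\begin{lemma}\label{lem:leap}
Let $q$ be a probability distribution on a finite alphabet. Consider random symbols
$a_1,\dots,a_n$, and let $z_j$ be the histogram of the first $j$ of them. Suppose
that, given the past, $a_j=a$ with probability $q(a)(1+g_j(z_{j-1},a))$. Assume that,
for all $j$ and $z$,
\[
-1\le g_j(z,\cdot)\le G,\qquad\sum_aq(a)g_j(z,a)=0,\qquad
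\sum_aq(a)g_j(z,a)^2\le\sigma^2,
\]
and that $n\sigma^2\le\Lambda^{-13}$ and $n\le e^{\Lambda/100}$. Then $z_n$ can be
sampled within total variation $e^{-\Lambda/20}$ using $O(\Lambda^7)$ expected
queries, each of which returns one vector $g_j(z,\cdot)$.
\end{lemma}

\begin{proof}
\emph{Segments.} A segment $B$ consists of an interval $I$ of indices, the histogram
of the symbols before $I$, and the histogram of the symbols in $I$. Write $|B|=|I|$.
Let $F(B)$ be the mean of
\[
L_B=\prod_{j\in I}\big(1+g_j(z_{j-1},a_j)\big)
\]
over a uniform ordering of the symbols in $I$. An empty segment has $F=1$. Call a
random segment \emph{fresh} if its first two components are fixed and its third is
multinomial with parameters $|I|$ and $q$. A uniform ordering of a fresh segment is
an i.i.d.\ sequence from $q$. For $I=\{1,\dots,n\}$, the function $F$ is the density
of $z_n$ with respect to the multinomial law.

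For fresh $B$, Jensen's inequality and $e^x\le1+x+x^2$ for $x\le1$ give
$\E F^{1/G}\le\E\exp(\sum_jg_j/G)\le\exp(n\sigma^2/G^2)\le e$. Also
$\E L_B^2\le(1+\sigma^2)^n$. Thus
\begin{equation}\label{eq:F}
\E F(B)^2\le\E L_B^2\le2,\qquad\P(F(B)>2)\le e^{-\Lambda}.
\end{equation}

\emph{Probes.} Let $H_B=\sum_{l=1}^{|B|}1/l\le\Lambda$. A probe of $B$ draws
$l\in\{1,\dots,|B|\}$ with probability $1/(lH_B)$, together with its own uniform
ordering. Let $B'$ be the segment formed by the first $|B|-l$ symbols, and let $j$ be
the next index. With one query, the probe computes
\[
T=\sum_{i\in I,\ i\ge j}g_j(z_{j-1},a_i).
\]
Telescoping gives $L_B=1+\sum_{j\in I}g_j\prod_{i\in I,\,i<j}(1+g_i)$. Given $B$ and
$B'$, the orderings of the prefix and of the last $l$ symbols are independent and
uniform, so $g_j(z_{j-1},a_j)$ has conditional mean $T/l$. Therefore
\begin{equation}\label{eq:duhamel}
F(B)=1+H_B\,\E[\,T\,F(B')\mid B\,].
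\end{equation}
If $B$ is fresh, then $B'$ is fresh given $l$. Given $l$ and $B'$, the variable $T$
is then a sum of $l$ i.i.d.\ centered terms in $[-1,1]$, so
\begin{equation}\label{eq:T}
\E[T^2\mid l,B']\le|B|\sigma^2,\qquad\P(|T|>\Lambda\mid l,B')\le3e^{-\Lambda}.
\end{equation}

\emph{Scans.} A scan of $B$ makes a $\mathrm{Poisson}(H_B\Lambda^5)$ number of
independent probes and retains each with probability $\min\{|T|,\Lambda\}/\Lambda$.
The number retained is Poisson with mean
$m(B)=H_B\Lambda^4\E[\min\{|T|,\Lambda\}\mid B]$. For fresh $B$,
\begin{equation}\label{eq:m}
\E\,m(B)^2\le\Lambda^{10}|B|\sigma^2 .
\end{equation}

\emph{The acceptance coin.} The procedure $\Coin(B)$ returns a fair bit if $B$ is
empty. Otherwise it proceeds as follows.
\begin{enumerate}
\item Draw a uniform ordering of $B$. This assigns a segment to each node of the
binary tree obtained by repeatedly halving $I$. Starting at the root, scan each
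visited node of length at least two. If the scan retains two or more probes,
\emph{flag} the node and visit its two halves. The visited unflagged nodes, called
\emph{leaves}, partition $I$.
\item For a leaf $J$ of length one, compute $W_J=F(J)$ with one query. For any other
leaf, make a new scan and, with independent recursive calls, set
\[
W_J=1+2\Lambda^{-4}\sum_{\text{retained probes}}\sgn(T)\,\Coin(B').
\]
\item Return $1$ with probability $\frac12\prod_JW_J$, clipped to $[0,1]$, and return
$0$ otherwise.
\end{enumerate}
The recursion terminates because lengths strictly decrease. Each tree has at most
$\Lambda$ levels and $2n$ nodes, and the lengths of its nodes sum to at most
$\Lambda|B|$. If $B$ is fresh, each node is fresh given the symbols before it.

\emph{Contraction of the recursion.} Let $\varphi\ge0$ be a function of segments that
vanishes on empty ones. Let $[\varphi]$ be the supremum of $\E\varphi(B)/|B|$ over
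nonempty fresh segments. Let $\mathcal K\varphi(B)$ be the expected sum of $\varphi$
over the calls made directly by $\Coin(B)$. We bound this sum by treating every node
as a leaf. By \eqref{eq:T}, for fresh $B$,
\[
\E\,\mathcal K\varphi(B)\le\sum_J\Lambda^5\,\E[\,|T|\varphi(B')\,]
\le\sum_J\Lambda^5\sqrt{n\sigma^2}\,|J|\,[\varphi]\le\Lambda^{-1/2}|B|\,[\varphi],
\]
where $(T,B')$ is a probe of $J$. Hence
\begin{equation}\label{eq:contract}
[\mathcal K\varphi]\le\tfrac12[\varphi].
\end{equation}

\emph{Accuracy.} Let $\beta(B)=|\P(\Coin(B)=1)-\frac12\min\{F(B),2\}|$. Define
$\beta_0$ in the same way for the idealized procedure in which each recursive call is
replaced by an independent bit of mean $\frac12\min\{F(B'),2\}$. Coupling the bits
gives $\beta\le\beta_0+\mathcal K\beta$. Since $[\beta]\le1$, \eqref{eq:contract}
gives $[\beta]\le2[\beta_0]$.

Now run the idealized procedure on a fresh $B$. Let $\mathcal D$ be the list of leaf
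segments. The decisions in step 1 depend on the ordering only through the segments at
visited nodes, and $\mathcal D$ determines these. Given $\mathcal D$, the orderings
inside the leaves are therefore independent and uniform. Thus
$\prod_JF(J)=\E[L_B\mid\mathcal D]$. This product has mean $F(B)$ given $B$, and its
second moment is at most $2$. Given $\mathcal D$, the $W_J$ are independent. Let
$\overline W_J$ be their means, so that for $|J|\ge2$,
\[
\overline W_J=1+H_J\,\E\big[\sgn(T)\min\{|T|,\Lambda\}\min\{F(B'),2\}\mid J\big].
\]
Call $\mathcal D$ good if the following three conditions hold.
\begin{enumerate}
\item[(i)] \emph{There are at most $\Lambda^2$ leaves.} Imagine scanning all nodes of
one level from left to right. By \eqref{eq:m}, given the earlier symbols and scans,
node $J$ is flagged with probability at most $\frac12\Lambda^{10}|J|\sigma^2$. These
bounds sum to at most $1$. The number $Z$ of flags on the level thus has
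$\E e^Z\le e^{e-1}$, and $\P(Z\ge\Lambda)\le6e^{-\Lambda}$. There is one more leaf
than there are flags, so (i) fails with probability at most $6\Lambda e^{-\Lambda}$.
\item[(ii)] \emph{Every leaf with $|J|\ge2$ has $m(J)\le\Lambda$.} A node with
$m(J)>\Lambda$ escapes flagging with probability at most $(1+\Lambda)e^{-\Lambda}$.
So (ii) fails with probability at most $2n(1+\Lambda)e^{-\Lambda}$.
\item[(iii)] \emph{The sum of $|\overline W_J-F(J)|$ over the leaves is at most
$e^{-\Lambda/4}$.} By \eqref{eq:F}--\eqref{eq:T} and Cauchy--Schwarz, each node
satisfies
\[
\E|\overline W_J-F(J)|\le
\Lambda\,\E\big[|T|F(B')\mathbf 1\{|T|>\Lambda\text{ or }F(B')>2\}\big]\le e^{-\Lambda/2}.
\]
So (iii) fails with probability at most $2ne^{-\Lambda/4}$.
\end{enumerate}
Altogether, $\mathcal D$ is bad with probability at most $3e^{-0.24\Lambda}$. By
Cauchy--Schwarz, the bad event contributes at most $4e^{-0.12\Lambda}$ to
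\begin{equation}\label{eq:onelevel}
\E\Big|\P(\text{return }1\mid\mathcal D)-\tfrac12\prod_JF(J)\Big| .
\end{equation}

Suppose that $\mathcal D$ is good. The total number $k$ of probes retained in step 2
is Poisson with mean at most $\Lambda^3$. Leaves of length one have $W_J\in[0,1+G]$,
so $|\prod_JW_J|\le\exp(\frac12+2k/\Lambda^4)$. If $k\le\Lambda^4/20$, every $W_J$ is
nonnegative and the product is less than $2$. Clipping therefore changes the mean by
at most
\[
\E\big[\exp(\tfrac12+2k/\Lambda^4)\mathbf 1\{k>\Lambda^4/20\}\big]\le e^{-\Lambda}.
\]
By (ii), $|\overline W_J-1|\le2\Lambda^{-3}\le G$ when $|J|\ge2$. Telescoping with
(i) and (iii) gives $|\prod_J\overline W_J-\prod_JF(J)|\le5e^{-\Lambda/4}$. Hence
\eqref{eq:onelevel} is at most $e^{-\Lambda/10}$. A number in $[0,1]$ is at least as
close to $\frac12\min\{F,2\}$ as to $\frac12F$, so $[\beta_0]\le e^{-\Lambda/10}$.

For the fresh segment on $\{1,\dots,n\}$, we conclude with \eqref{eq:F} that
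\[
\E\big|\P(\Coin(B)=1\mid B)-\tfrac12F(B)\big|
\le2ne^{-\Lambda/10}+e^{-\Lambda/2}\le3e^{-0.09\Lambda}.
\]
Propose multinomial histograms until the coin returns $1$. Since $\E F=1$, the
expected number of proposals is at most $3$, and the accepted histogram is within
$e^{-\Lambda/20}$ of the law of $z_n$.

\emph{Cost.} Define the excess of a call as its number of flags plus
$\sum_J(k_J-1)_+$, where $k_J$ probes are retained at leaf $J$ in step 2. The number
of its direct recursive calls is at most one plus its excess. Both $\P(Z\ge2)$ and
$\E(Z-1)_+$ are at most $m^2/2$ for $Z\sim\mathrm{Poisson}(m)$. By \eqref{eq:m}, the
expected excess $\varphi$ satisfies $[\varphi]\le\Lambda^{11}\sigma^2$. By
\eqref{eq:contract}, the total excess in the whole recursion for one proposal has mean
at most $2n\Lambda^{11}\sigma^2\le1$.

Each generation of the recursion therefore contains at most two calls in expectation.
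Applying \eqref{eq:contract} to the indicator of nonempty segments shows that
generation $i$ also contains at most $n2^{-i}$ nonempty calls in expectation. So there
are $O(\Lambda)$ nonempty calls and $O(\Lambda)$ visited nodes in expectation. A
visited node is scanned at most twice. The number of probes in a scan is drawn after
the decision to scan and has mean at most $\Lambda^6$. The total is $O(\Lambda^7)$.
\end{proof}

\subsection{Stability of the marginal rates}

Write $f(x,t)=\sqrt{\nu(x,t)}$ and $f_t=f(Y_t,t)$. Since $\|v_t\|_1\le D/(1-t)$,
Jensen's inequality gives
\begin{equation}\label{eq:mom}
\E\|f_t\|^4\le\E\|v_t\|_1^2\le(M/\varepsilon_t)^2\qquad(t\le\tau).
\end{equation}
The residual controls $f$ along the bridge $X$, whereas we need control along the
Markov process $Y$. Over one grid interval, Lemma~\ref{lem:H} transfers events with
constant probability. We amplify this by the stopping-time argument of John and
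Nirenberg \cite{JN}.

\begin{lemma}\label{lem:stable}
If $0<t\le u\le\tau$ and $\logit u-\logit t\le\delta$, then
$\E\big(\|f_u-f_t\|-\rho(t)\big)_+^2\le e^{-\Lambda/30}$.
\end{lemma}

\begin{proof}
Put $r=2\Lambda\sqrt{R/w(t)}$, so that $\rho(t)=2\Lambda r$. On $[t,u]$ we have
$w\ge w(t)/2$.

\emph{Along the bridge.} Fix $t\le s\le s'\le u$, and condition on the endpoints and
on $X_s$. The variables $(1-s')v_{s',a}$ are independent binomials with means
$(1-s')v_{s,a}$ and success probability at least $1-\delta$. At most $d$ of them are
nontrivial. Let $\xi_a=(1-s')(\sqrt{v_{s',a}}-\sqrt{v_{s,a}})^2$. The inequality
$(\sqrt Z-\sqrt{\E Z})^2\le(Z-\E Z)^2/\E Z$ gives $\E\xi_a\le\delta$, and so
$\E\exp(\min\{\xi_a,\Lambda\}/\Lambda)\le1+2\delta/\Lambda$. With \eqref{eq:bin}, this
yields
\[
\P\Big(\sum_a\xi_a>2\delta d+\Lambda^2\Big)\le(2d+1)e^{-\Lambda}.
\]
Here $\delta d\le R$. By the definition of the residual,
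$\|f(X_s,s)-\sqrt{v_s}\|^2\le2R\Lambda/w(t)$ except with probability $2e^{-\Lambda}$,
and the same holds at $s'$. The triangle inequality gives
\begin{equation}\label{eq:bridge}
\P\big(\|f(X_{s'},s')-f(X_s,s)\|>r\big)\le(2d+5)e^{-\Lambda}\le e^{-0.9\Lambda}.
\end{equation}

\emph{Very short increments of $Y$.} Let $W$ be either $X$ or $Y$. Let $h=s'-s$, and
let $Z$ be the number of jumps of $W$ in $(s,s']$. For an indicator $\psi$ of pairs of
states, compare $\psi(W_s,W_{s'})$ with
\[
\psi(W_s,W_s)+\sum_{\text{jump times }b\in(s,s']}
\big[\psi(W_{b-},W_b)-\psi(W_{b-},W_{b-})\big].
\]
They agree if $Z\le1$, and differ by at most $Z+1\le3(Z-1)$ otherwise. The displayed
variable has the same mean for $X$ and $Y$, because these processes have the same
marginals and fluxes. The variable $(Z-1)_+$ counts jumps after the first. The
compensation formula, Cauchy--Schwarz, \eqref{eq:mom}, and $\P(Z\ge1)\le hM$ give
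$\E(Z-1)_+\le h\sqrt{hM}\,M/\varepsilon_t$. Hence the laws of $(X_s,X_{s'})$ and
$(Y_s,Y_{s'})$ are within $6(hM)^{3/2}/\varepsilon_t$ in total variation.

Divide $[t,u]$ into $m=\lceil e^{\Lambda/4}\rceil$ equal parts, with endpoints
$u_0,\dots,u_m$. By \eqref{eq:bridge} and a union bound,
\begin{equation}\label{eq:short}
\P\Big(\max_j\|f_{u_{j+1}}-f_{u_j}\|>r\Big)
\le me^{-0.9\Lambda}+\frac{6M^{3/2}}{\varepsilon_t\sqrt m}\le e^{-0.12\Lambda}.
\end{equation}

\emph{Exit probabilities of $Y$.} Call $x$ bad at time $u_j$ if
$\P(\max_{i\ge j}\|f_{u_i}-f_{u_j}\|>r\mid Y_{u_j}=x)>\frac12$. Let
$\mathcal H=\int_t^u\|\sqrt{v_s}-f(X_s,s)\|^2ds$. Then
$\|\mathcal H\|_{\psi_1}\le R\int_t^uds/w(s)\le R\delta$. Apply Lemma~\ref{lem:H} to
the bridge with fixed endpoints and to $Y$, both started from $x$ at time $u_j$, and
average over the endpoints. The exit probability above is at most
\[
\P\Big(\max_{i\ge j}\|f(X_{u_i},u_i)-f(x,u_j)\|>r\ \Big|\ X_{u_j}=x\Big)
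+\sqrt{2\E[\mathcal H\mid X_{u_j}=x]} .
\]
By \eqref{eq:bridge}, the first term exceeds $\frac14$ on a set of $p_{u_j}$-mass at
most $4me^{-0.9\Lambda}$. The second exceeds $\frac14$ on a set of mass at most
$2\exp(-1/(32R\delta))\le e^{-\Lambda}$. So the probability that some $Y_{u_j}$ is bad
is at most $5m^2e^{-0.9\Lambda}$.

\emph{Amplification.} Let $j_0=0$, and let $j_{k+1}$ be the first index $j>j_k$ with
$\|f_{u_j}-f_{u_{j_k}}\|>r$. By the strong Markov property, the probability that
$j_\Lambda$ exists and that the states at $j_0,\dots,j_{\Lambda-1}$ are not bad is at
most $2^{-\Lambda}$. Outside the event in \eqref{eq:short}, $f$ moves by at most $2r$
from $j_k$ to $j_{k+1}$. It moves by at most $r$ after the last such index. Therefore
\[
\P(\|f_u-f_t\|>2\Lambda r)\le e^{-0.12\Lambda}+5m^2e^{-0.9\Lambda}+2^{-\Lambda}
\le e^{-\Lambda/10}.
\]
Finally, $\|f_u-f_t\|^2\le\|f_u\|^2+\|f_t\|^2$ because both vectors are nonnegative.
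By Cauchy--Schwarz and \eqref{eq:mom}, the expectation in the lemma is at most
$2(M/\varepsilon_t)e^{-\Lambda/20}\le e^{-\Lambda/30}$.
\end{proof}

\subsection{Error analysis}

Let $\widetilde Y$ be the process that stays at $X_0$ until $t_0$ and then follows the
projected rates $\widetilde\nu$. These rates are bounded on each grid interval, so
$\widetilde Y$ does not explode.

\subsubsection{Endpoint truncation error}

The expected number of jumps of $Y$ after $\tau$ is $\varepsilon_t\E D$. The expected
number before $t_0$ is at most $t_0M\le\eta/4$. Replacing $Y_1$ by $Y_\tau$, and the
initial pair $(Y_0,Y_{t_0})$ by $(Y_0,Y_0)$, thus costs at most
$\varepsilon_t\E D+\eta/4$ in total variation.

\subsubsection{Rate estimation error}

Compute $c_k$ and $\widetilde\nu$ along the path of $Y$, which is independent of $U$.
Let $\epsilon(t)=\|\sqrt{\nu_\theta(Y_t,t)}-f_t\|$. Projections onto balls are
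nonexpansive, so for $t\in(t_k,t_{k+1}]$,
\begin{align*}
\big\|\sqrt{\widetilde\nu(Y_t,t)}-f_t\big\|
&\le\epsilon(t)+\big(\|f_t-c_k\|-\rho(t_k)\big)_+\\
&\le\epsilon(t)+\epsilon(t_k)+\big(\|f_{t_k}\|-e^{\Lambda/800}\big)_+
+\big(\|f_t-f_{t_k}\|-\rho(t_k)\big)_+ .
\end{align*}
We bound the four terms in $L^2$ with respect to $Y$, $U$, and Lebesgue measure on
$[t_0,\tau]$. The first has norm at most $\sqrt{\EH}$. For the second, note that
$t_{k+1}-t_k\le(e^\delta-1)w(t_k)$, and that the random grid points have intensity at
most $dt/(\delta w(t))$. Hence
\[
\E\sum_{k:\,t_k<\tau}(t_{k+1}-t_k)\,\epsilon(t_k)^2
\le\frac{e^\delta-1}\delta\,\EH\le1.21\,\EH .
\]
The third term is at most $e^{-\Lambda/800}\|f_{t_k}\|^2$, so its norm is at most
$e^{-\Lambda/800}M/\varepsilon_t$ by \eqref{eq:mom}. The fourth has norm at most
$e^{-\Lambda/60}$ by Lemma~\ref{lem:stable}. Apply Lemma~\ref{lem:H} given $U$, and
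then Jensen's inequality. Replacing $\nu$ by $\widetilde\nu$ on $[t_0,\tau]$ costs at
most
\[
\sqrt2\,\big(2.1\sqrt{\EH}+e^{-\Lambda/800}M/\varepsilon_t+e^{-\Lambda/60}\big)
\le3\sqrt{\EH}+\eta/4 .
\]

\subsubsection{Simulation error}\label{app:sim}

Fix a grid interval and its initial state. Write $\bar\nu=c_k^2$, $\rho=\rho(t_k)$,
and $h=2\delta w(t_k)$. Then $t_{k+1}-t_k\le h\le1$ and $h\rho^2=32\Lambda^{-14}$. If
$\widetilde\nu_a>(1+G)\bar\nu_a$, then
\[
\widetilde\nu_a-\bar\nu_a\le\frac{(1+\sqrt{1+G})^2}{G}
\big(\sqrt{\widetilde\nu_a}-\sqrt{\bar\nu_a}\big)^2 .
\]
Hence $\|\nu^{\mathrm{hi}}\|_1\le\kappa:=6\rho^2/G$ at every state, and
$\kappa h\le1$. We realize $\widetilde Y$ with two independent Poisson clocks. A slow
clock has rate $\kappa$. At each of its ticks we evaluate the network and jump by
$e_a$ with probability $\nu_a^{\mathrm{hi}}/\kappa$. A fast clock has rate
$\Gamma=e^{\Lambda/200}/h$. At each of its ticks the process jumps by $e_a$ with
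probability $\nu^{\mathrm{lo}}_a/\Gamma$.

The slow ticks cut the interval into at most two pieces in expectation. Fix a piece
and condition on its $n$ fast ticks. We stop with an arbitrary output if
$n>2\Gamma h$, which has probability at most $e^{-\Lambda}$. Otherwise we apply
Lemma~\ref{lem:leap}. The alphabet consists of the directions with $\bar\nu_a>0$ and a
symbol $0$ for no jump. Set
\[
q(a)=\frac{\bar\nu_a}\Gamma,\qquad q(0)=1-\frac{\|\bar\nu\|_1}\Gamma,\qquad
g(a)=\frac{\nu^{\mathrm{lo}}_a}{\bar\nu_a}-1,\qquad
g(0)=-\frac1{q(0)}\sum_{a\ne0}q(a)g(a).
\]
The histogram of the earlier symbols determines the state, so a query to $g$ is one
network evaluation. Since $\|\bar\nu\|_1\le e^{\Lambda/400}$, we have $q(0)\ge\frac12$
and $|g(0)|\le2e^{-\Lambda/400}\le G$. For $a\ne0$ we have $g(a)\in[-1,G]$ and
\[
\sum_{a\ne0}q(a)g(a)^2
\le\frac6\Gamma\big\|\sqrt{\nu^{\mathrm{lo}}}-\sqrt{\bar\nu}\big\|^2\le\frac{6\rho^2}\Gamma .
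\]
By Cauchy--Schwarz, $q(0)g(0)^2$ obeys the same bound. We may thus take
$\sigma^2=12\rho^2/\Gamma$. Then $n\sigma^2\le24h\rho^2\le\Lambda^{-13}$ and
$n\le e^{\Lambda/100}$, as the lemma requires.

There are at most $\Lambda/\delta=R\Lambda^{19}$ grid intervals. Coupling the sampler
with $\widetilde Y$ piece by piece gives a total error of at most
$2R\Lambda^{19}(e^{-\Lambda}+e^{-\Lambda/20})\le\eta/4$. Each piece costs
$O(\Lambda^7)$ expected evaluations, whatever its initial state. The total cost is
$O(R\Lambda^{26})$.

\subsubsection{Overall error bound}

The three contributions sum to at most $\varepsilon_t\E D+3\sqrt{\EH}+\eta$. Taking
the positive part of the output leaves $Y_1$ unchanged and cannot increase total
variation. Passing to the second marginal cannot increase it either. This proves
Theorem~\ref{thm:main}. \qed

\subsection{Derivation of the residual bounds}

\begin{proof}[Proof of Proposition~\ref{prop:R}]
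Fix $t$ and write $w=w(t)$. Let $(X_0',X_1')$ be a conditionally independent copy of
the endpoints given $X_t$, with conditional rates $v_t'$. Put $\Delta_0=X_0-X_0'$ and
$\Delta_1=X_1-X_1'$. The map $u\mapsto(\sqrt u-\sqrt v)^2$ is convex and bounded by
$|u-v|$, and $\|v_t-v_t'\|_1=\|\Delta_1\|_1/(1-t)$. Jensen's inequality gives
\begin{equation}\label{eq:copy}
\Res\le\sup_t\big\|w\|\sqrt{v_t}-\sqrt{v_t'}\|^2\big\|_{\psi_1}
\le\sup_t\big\|t\|\Delta_1\|_1\big\|_{\psi_1}.
\end{equation}

(a) The first two bounds follow from \eqref{eq:copy} and the triangle inequality,
taken through $X_t$ and through a fixed center, respectively. For the third, let
$b_a=\langle X_t-X_0,e_a\rangle_+/t$, and define $b'$ from $X_0'$. Given the
endpoints, $(1-t)v_{t,a}$ and $tb_a$ are binomial with means $(1-t)D_a$ and $tD_a$.
Comparing both with $D_a$ through \eqref{eq:bin} gives
$\big\|w\|\sqrt{v_t}-\sqrt b\|^2\big\|_{\psi_1}\le Cd$, and likewise for the copy.
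Also $w\|\sqrt b-\sqrt{b'}\|^2\le\|\Delta_0\|_1$. Therefore
\begin{equation}\label{eq:source}
\Res\le Cd+C\sup_t\big\|\|\Delta_0\|_1\big\|_{\psi_1}\le C(d+S(p_0)).
\end{equation}

For the remaining parts, let $\xi=X_t-(1-t)X_0-tX_1$ and define $\xi'$ from the copy.
Put $\zeta=(1-t)\Delta_0+t\Delta_1=\xi'-\xi$. Given the endpoints, Hoeffding's
inequality gives $\|\xi_i^2\|_{\psi_1}\le C|X_1^{(i)}-X_0^{(i)}|$. Optimality of $\pi$
means that exchanging the targets of two of its atoms cannot lower the cost.

(b) The exchange inequality is $\langle\Delta_0,\Delta_1\rangle\ge0$. Hence
$t\|\Delta_1\|_1\le\sqrt d\,t\|\Delta_1\|\le\sqrt d\,\|\zeta\|$. The last variable has
$\psi_1$-norm at most $C\sqrt{dM}$.

(c) Let $\ell(x)=\log(x+\varepsilon_c)$ and $L=\log(1+N/\varepsilon_c)$. The exchange
inequality is $\sum_iT_i\ge0$, where
\[
T_i=\Delta_{0,i}\big[\ell(X_1^{(i)})-\ell(X_1'^{(i)})\big]
+\Delta_{1,i}\big[\ell(X_0^{(i)})-\ell(X_0'^{(i)})\big].
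\]
If $\Delta_{0,i}\Delta_{1,i}\ge0$, then $wT_i\le L|\zeta_i|$ and
$t|\Delta_{1,i}|\le|\zeta_i|$. Otherwise,
\[
T_i\le-|\Delta_{0,i}\Delta_{1,i}|/N,\qquad
t|\Delta_{1,i}|\le|\zeta_i|+\sqrt{w|\Delta_{0,i}\Delta_{1,i}|}.
\]
The sum of $w|\Delta_{0,i}\Delta_{1,i}|$ over coordinates of the second kind is thus at
most $NL\|\zeta\|_1$. By Cauchy--Schwarz,
$t\|\Delta_1\|_1\le\|\zeta\|_1+\sqrt{dNL\|\zeta\|_1}$. The claim follows from
$\big\|\|\zeta\|_1\big\|_{\psi_1}\le Cd\sqrt N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
Apply Theorem~\ref{thm:main} in dimension $2d$ to the endpoints $(X_0,X_0)$ and
$(X_0,X_1)$, with zero rates in the first $d$ coordinates. The state determines the
source, so $\Delta_0=0$ in \eqref{eq:source} and $\Res\le Cd$. Given $X_0$, $X_t$, and
$X_1$, the jump times before $t$ are independent and uniform on $[0,t]$. The past of
the bridge is therefore independent of $X_1$ given $(X_0,X_t)$. Hence $(X_0,X_t)$ is
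itself Markov with the marginal rates, and the count-FM transport reproduces $\pi$.
\end{proof}

\section{Lower bounds}\label{app:B}

\subsection{Transport}

The construction makes the endpoint depend on a sum of order $N$ hidden bits, at a
precision smaller than the standard deviation of that sum.

\paragraph{Construction.}
Let $p_0$ be uniform on $\{(j,0):0\le j<10N\}$. Take bits $(b_j)_{j\ge0}$ that are
constant on consecutive blocks of length $B=10^7$. Given $X_0=(j,0)$, set
$X_1=(j+N,0)$ with probability $\frac12$. Otherwise set $X_1=(j,0)$ if $b_j=1$, and
$X_1=(j,N)$ if $b_j=0$. Then $D\le N$, so $\Res\le CN$ by
Proposition~\ref{prop:R}(a). The rates in column $j$ depend on the bits only through
$b_j$.

Let $N\le j<10N$. In units of $1/(20N)$, the horizontal bridges place mass $1$ and
flux $N$ at $(j,0)$. The other bridges place mass $m_j(t)=b_j+(1-b_j)(1-t)^N$ there.
The horizontal and vertical birth rates at $(j,0)$ are therefore
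\[
\frac N{1+m_j(t)}\qquad\text{and}\qquad
(1-b_j)\frac{N(1-t)^{N-1}}{1+(1-t)^N}.
\]

\paragraph{The exact transport.}
Start $Y$ at $(j_0,0)$ with $N\le j_0<8N$, and stop it when it leaves the axis or
reaches column $j_0+2N$. The vertical rate is bounded by a function of $t$ with
integral $\log2$. So $Y$ is stopped by leaving the axis with probability at most
$\frac12$.

Put $\Phi(j)=\sum_{j_0\le i<j}(1+b_i)$. Before stopping, $\Phi(Y_t^{(1)})$ has drift in
$[N-N(1-t)^N,N]$, and its martingale part has variance at most $2N$ at time $1$. By
Chebyshev's inequality, the martingale ends in $[-10\sqrt N,10\sqrt N]$ with
probability at least $0.98$. On that event, column $j_0+2N$ is not reached. Hence the
set
\[
E_b=\big\{((j_0,0),(j,0)):\ N\le j_0<8N,\ |\Phi(j)-N|\le11\sqrt N\big\}
\]
has $\pi^\star(E_b)\ge0.7\cdot0.48=0.336$.

\paragraph{An arbitrary sampler.}
Give the blocks independent fair bits, and let each evaluation reveal the bit of its
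column. Condition on the sampler's randomness and on a transcript with at most
$N/(8B)$ evaluations. This fixes the returned pair, and the unrevealed bits remain
independent and fair. Membership in $E_b$ requires $j\ge j_0+N/3$, in which case at
least $N/(8B)$ complete blocks in $[j_0,j)$ are unrevealed. Every atom of
$\mathrm{Binomial}(k,\frac12)$ has mass at most $k^{-1/2}$. The conditional probability
of $E_b$ is therefore at most
\[
\big(22\sqrt N/B+1\big)\sqrt{8B/N}\le0.04
\]
for large $N$. If the expected number of evaluations is at most $N/(200B)$, a longer
transcript has probability at most $0.04$. So $\widehat\pi(E_b)\le0.08$ for some $b$.
This proves Theorem~\ref{thm:transport}. \qed

\subsection{Generation}

As in the lower bound of Xun and Price \cite{XP}, the network is informative only in a
hidden time window or on a hidden set. Their construction uses random codes in high
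dimension. Ours uses phase mixing along the bridges, at a geometric sequence of
frequencies, and needs only polylogarithmic dimension.

\paragraph{Construction.}
Set $k=\lceil50\log_2N\rceil$, $m=\lceil6400\log N\rceil$, $T=N^{100}$, and
\[
u_j=4\sqrt{k/N}\,\Big(1+\frac1{16k}\Big)^j,\qquad
\omega_j=\frac2{Nu_j},\qquad s_j=t_*+u_j,
\]
where $t_*\in[\frac14,\frac12]$ is a hidden time. For each $j\ge0$ with $u_j\le1$ there
are $m$ coordinates $(j,l)$, each with a hidden phase $\varphi_{j,l}$. Thus
$d=O(\log^3N)$. The coordinates are independent. We describe one of them and drop its
indices.

Let $X_0$ be uniform on $\{0,\dots,T-1\}$. Given $X_0$, let $V$ have density
proportional to $1+\cos(\omega(X_0+sV)+\varphi)$ with respect to the Gamma law of shape
$k$ and scale $N$. Let $X_t-X_0$ be a Poisson process of rate $V$. Given its endpoints,
this is the binomial bridge. The marginal birth rate is $\lambda=\E[V\mid X_t]$, and the
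death rate is zero.

The Gamma law has moment generating function $(1-Nz)^{-k}$. Since $N\omega s\ge2$, the
normalizing constant of the density is $1+O(N^{-50})$. In particular, the density is at
most $3$, so $\|D\|_{\psi_1}=O(dkN)$. This gives the stated bounds on $\Res$ and
$\E D^2$.

Put $z=\mathrm i\omega s+t(e^{-\mathrm i\omega}-1)$. The range $[\sqrt T,T)$ has
$p_t$-mass $1-O(N^{-50})$. For $x$ in this range, summing over the Poisson increment
and integrating over $V$ gives
\begin{align*}
Tp_t(x)&=1+\operatorname{Re}\big[e^{\mathrm i(\omega x+\varphi)}(1-Nz)^{-k}\big]+O(N^{-50}),\\
Tp_t(x)\frac{\lambda(x,t)}{kN}
&=1+\operatorname{Re}\big[e^{\mathrm i(\omega x+\varphi)}(1-Nz)^{-k-1}\big]+O(N^{-50}).
\end{align*}
The error terms account for the normalizing constant and for increments larger than
$\sqrt T$.

\paragraph{Before the hidden window.}
If $t\le t_*$, then $N\operatorname{Im}z\ge N\omega(s-t)\ge2$. Hence
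$\lambda(x,t)=kN(1+O(N^{-50}))$ on $[\sqrt T,T)$, in every coordinate.

\paragraph{After the hidden window.}
Every $t\in[s_0,1]$ lies in some $[s_j,s_{j+1})$ with $u_j\le1$. In the coordinates
$(j,l)$ we then have
\[
|z|\le\omega_j|t-s_j|+\omega_j^2/2\le\frac1{4kN},
\qquad\text{so}\qquad|(1-Nz)^{-k}-1|\le\frac13 .
\]
Since $2/N\le\omega_j\le1$, summing the formula for $p_t$ against the cosine gives
\[
\E\cos(\omega_jX_t^{(j,l)}+\varphi_{j,l})
=\tfrac12\operatorname{Re}(1-Nz)^{-k}+o(1)\ge\tfrac14 .
\]
Define
\[
S_t=\Big\{x:\ \frac1m\sum_{l=1}^m\cos(\omega_jx^{(j,l)}+\varphi_{j,l})\ge\frac18\Big\}.
\]
Hoeffding's inequality gives $p_t(S_t^c)\le e^{-m/128}\le N^{-50}$. If instead $x$, $t$,
and $t_*$ are fixed and the phases are independent and uniform, it gives
$\P(x\in S_t)\le N^{-50}$.

\paragraph{The network.}
Call $(x,t)$ informative if $t_*<t<s_0$, or if $t\ge s_0$ and $x\in S_t$. The network
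returns the exact rates at informative points. Elsewhere it returns birth rate $kN$ and
death rate zero in each coordinate. At each time, its relative error is $O(N^{-50})$
outside an event of probability $O(dN^{-50})$. We have
$D_{\mathrm{GKL}}(\lambda,kN)\le(\lambda-kN)^2/(kN)$ and
$\E\lambda^4\le\E V^4=O((kN)^4)$. Cauchy--Schwarz now gives $\Er\le1/N$ for large $N$.

\paragraph{An arbitrary sampler.}
Draw $t_*$ and the phases independently and uniformly. Suppose that the sampler makes at
most $Q=1/(200u_0)$ expected evaluations on each instance. Halting it before it exceeds
$4Q$ evaluations changes its output with probability at most $\frac14$.

Run the halted sampler on the constant network with birth rates $kN$. Its queries and its
output are independent of the hidden parameters. Some query is informative with
probability at most $4Q(4u_0+N^{-50})\le\frac18$. If none is, the run coincides with the
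run on the actual network. The output of the constant run lies in $S_1$ with probability
at most $N^{-50}$. Some instance therefore has $\widehat p(S_1)\le\frac38+N^{-50}$, while
$p_1(S_1)\ge1-N^{-50}$. Since $Q\ge c\sqrt{N/\log N}$, this proves
Theorem~\ref{thm:generation}. \qed

\end{document}
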